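# Minimax Sparse Regression on Every Network via Tree Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse linear regression with data held by the agents of an arbitrary undirected network, each link of which carries a limited number of bits per round. We determine the best accuracy that an agent $r$ can reach in $T$ rounds, over all protocols. The squared error is of order $\sigma^2s/(n\,m_{\rm eff})$, where $s$ is the sparsity, $\sigma^2$ the noise variance and $n$ the local sample size. Here $m_{\rm eff}$ is the largest $k$ such that $d$ trees, one per coordinate, each with $k$ agents and depth at most $T$, can be fractionally packed into the links near $r$. For well-conditioned designs the characterization holds on every graph, up to polylogarithmic factors in error and time, and up to the time needed to send one sparse vector across a link. The lower bound covers arbitrary interactive, randomized protocols. One thresholding algorithm matches it at all agents simultaneously, with unknown design covariance and no condition on the local sample size.

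## 1 Introduction

Each agent $v$ of a connected network of $m$ agents observes

$$y_v=X_v\theta^*+w_v,\tag{1}$$

with design $X_v\in\mathbb R^{n\times d}$, noise $w_v\in\mathbb R^n$, and a common $s$-sparse vector $\theta^*$. If all $N=mn$ samples were pooled, the LASSO would have squared error $\mathcal O(\sigma^2s\log d/N)$. The agents can only talk to their neighbors, and $n$ may be as small as one.

Ji et al. (2021) proved that the pooled rate is attainable in this setting. Their penalized method exchanges $d$-dimensional vectors for $\widetilde{\mathcal O}(dm/(1-\rho))$ rounds, where $1-\rho$ is the spectral gap of a gossip matrix. They asked what role the network plays, and whether a communication cost of order $d$ is possible without conditions on $n$. Later algorithms are much faster, but their guarantees still describe particular methods. This paper identifies the limit that the network imposes on all methods.

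### 1.1 Challenges and open problems

Three questions are at stake. (i) Given a graph, its link capacities and a deadline, how accurately can a given agent estimate $\theta^*$? (ii) Which property of the graph decides the answer? (iii) Can interaction, coding or sparsity beat the plain averaging of gradient entries?

The main difficulty is the lower bound. **Statistics:** the usual arguments bound the information in the complete transcript. On a mesh network the transcript may determine $\theta^*$ although no agent can estimate it. **Networks:** the usual arguments reduce to two parties and freeze the inputs of everyone else. Here every agent holds evidence about the same parameter, so no input can be frozen. Sparsity adds a further obstacle, since a protocol that suspects a coordinate can devote all of its bandwidth to it.

### 1.2 Major contributions

We introduce an *effective number of agents* $m_{\rm eff}(r,T)$ (Definition 1) and show that it answers these questions.

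**1) A lower bound for every network and every protocol.** After $T$ rounds, agent $r$ has squared error at least of order

$$\frac{\sigma^2s}{n\cdot m_{\rm eff}\big(r,\mathcal O(T\log^5m)\big)\cdot\log^6m},$$

unless the trivial estimator does better (Theorem 8). This holds even when the design covariance is known to be the identity. It follows from a general theorem on locating a hidden coordinate over a network (Theorem 7).

**2) A matching algorithm.** Let $B_{\min}$ be the smallest link capacity. In $\widetilde{\mathcal O}(T+s/B_{\min})$ rounds, a single protocol gives every agent $r$ squared error

$$\mathcal O\Big(\frac{\sigma^2s\log d}{n\cdot m_{\rm eff}(r,T)}\Big)$$

(Theorem 9). The only sample size requirement is the centralized one, with $N$ replaced by $n\,m_{\rm eff}(r,T)$.

For example, on a path whose links carry $B$ bits per round, centralized accuracy takes $\widetilde\Theta(m+d/B)$ rounds. The guarantee for accelerated gossip of full vectors is $\widetilde{\mathcal O}(m\cdot d/B)$. There are also networks of diameter two in which every cut carries $d$ bits per round, and which still need $\widetilde\Omega(\sqrt{d/B})$ rounds.

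### 1.3 Related works

**Sparse regression over networks:** Methods with a master node (Lee et al., 2017; Wang et al., 2017; Jordan et al., 2019) need a minimum local sample size. On mesh networks, gradient tracking (Maros et al., 2022) and adapt-then-combine descent (Ji et al., 2023) reach centralized accuracy in $\widetilde{\mathcal O}(\kappa/(1-\rho))$ exchanges of $d$-dimensional vectors, where $\kappa$ is the condition number. Maros and Scutari (2022) obtain accelerated rates. The lower bounds of Scaman et al. (2017) concern black-box methods on worst-case objectives. Tyurin (2026) uses Gomory–Hu trees and Steiner tree packings to study the time complexity of stochastic optimization under bandwidth constraints.

**Estimation under communication constraints:** Lower bounds for a fusion center or a shared blackboard were developed by Zhang et al. (2013), Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016), Han et al. (2018) and Acharya et al. (2022). Our hidden-coordinate problem is a network version of Shamir's hide-and-seek problem. As in Braverman et al. (2016), we measure information under the null distribution. These works do not treat general topologies. Cut-based bounds for computing a prescribed function over a network appear in Ayaso et al. (2010) and Xu and Raginsky (2017).

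**Topology-dependent round complexity:** The closest work is Chattopadhyay et al. (2017), who characterize the round complexity of multiparty set disjointness on every graph by packings of shallow Steiner trees. We borrow their use of duality, along with the level-by-level construction of cheap shallow trees from Marathe et al. (1998). We also use moving cuts (Peleg and Rubinovich, 2000; Das Sarma et al., 2012; Haeupler et al., 2020) and ball carving (Awerbuch, 1985). The lower bound for disjointness is a two-party reduction, which is unavailable here for the reason given above. Our new ingredients are a decomposition that covers *all* agents by moving cuts of different scales, and a change of measure that combines these overlapping cuts.

### 1.4 Notation and paper organization

Sec. 2 defines the model and $m_{\rm eff}$. Sec. 3 develops the lower bound, Sec. 4 presents the algorithm, and Sec. 5 concludes. Proofs are in the appendix.

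**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is the natural logarithm. The symbols $c,c_1,c_2,\dots$ denote positive universal constants, and $c$ may change between occurrences. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors; when they describe our results, $\kappa$ is fixed. The set of agents within $T$ hops of $r$ is $\mathbb B(r,T)$. With the parameters of Sec. 2.1,

$$L\triangleq\lceil\log_2m\rceil+5,\qquad \bar L\triangleq\log(mnd\kappa R/\sigma).$$

## 2 Setup and Background

### 2.1 Problem setting

**Assumption 1 (Gaussian model).** All rows of all $X_v$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\kappa^{-1}I\preceq\Sigma\preceq I$. All noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. The vector $\theta^*$ has at most $s$ nonzero entries, and $\|\theta^*\|\le R$. Moreover $m\ge2$, $1\le s\le d/10$ and $R\ge\sigma>0$.

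The pair $(\theta^*,\Sigma)$ is unknown. The numbers $s,\kappa,R,\sigma$ are known.

### 2.2 Network setting

**Assumption 2 (Protocols).** The network is a known, connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with integer capacities $B_e\ge1$. In each synchronous round, $B_e$ bits are sent over link $e$ in each direction. The *state* of an agent consists of its data and the messages it has received. Messages and outputs are arbitrary measurable functions of the agent's current state and of shared randomness independent of the data.

The *minimax risk* $\mathcal R_r(T)$ is the infimum of all $x$ for which some $T$-round protocol gives agent $r$ an estimate with $\mathbb P(\|\hat\theta_r-\theta^*\|^2\le x)\ge2/3$, for every admissible $(\theta^*,\Sigma)$.

### 2.3 The effective number of agents

**Definition 1.** Let $\mathcal T(r,T,k)$ be the set of rooted subtrees of $\mathcal G$ that have depth at most $T$ and at least $k$ vertices, all in $\mathbb B(r,T)$. Then $m_{\rm eff}(r,T)$ is the largest integer $k$ for which some probability distribution $\mu$ on $\mathcal T(r,T,k)$ satisfies

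$$d\cdot\mu\{\tau:e\in\tau\}\le B_eT\qquad\text{for all }e\in\mathcal E.\tag{2}$$

A single vertex is a tree, so $1\le m_{\rm eff}\le m$. Think of each coordinate as being averaged over its own tree drawn from $\mu$. Then (2) says that the expected traffic fits the links. The trees need not contain $r$, because only the few large averages must be forwarded to it.

**Lemma 2.**

(a) On every network, $m_{\rm eff}(r,T)\le\min\{|\mathbb B(r,T)|,\ 1+(T/d)\sum_{e\subseteq\mathbb B(r,T)}B_e\}$.

(b) If all capacities equal $B$, then $m_{\rm eff}(r,T)\ge\frac12\big(1+(|\mathbb B(r,T)|-1)\min\{1,BT/d\}\big)$. If also $BT\ge d$, then $m_{\rm eff}(r,T)=|\mathbb B(r,T)|$.

(c) On the complete graph with capacities $B$, $m_{\rm eff}(r,T)=\min\{m,1+\lfloor\binom m2BT/d\rfloor\}$.

(d) On a wheel with rim capacities $d$ and spoke capacities $B\le d$, $m_{\rm eff}(r,T)\asymp\min\{m,T+mBT^2/d\}$ for $T\ge2$.

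*Proof.* See Appendix A.

Parts (a) and (b) agree up to constants on all planar or bounded-degree graphs with equal capacities.

## 3 Protocol Analysis and Statistical Limits

Throughout this section, fix $r$ and $T$ and set

$$T'\triangleq2^{20}L^5T,\qquad k\triangleq m_{\rm eff}(r,T')+1,\qquad\eta\triangleq\frac1{640L^2}.$$

The argument has three steps.

1. Since trees with $k$ agents cannot be packed, the agents split into a few classes of small, well-separated cells (Lemma 3). Each cell affects the rest of the network through a limited number of bits (Lemma 4).
2. When there is no signal, these bits leak little about a typical coordinate (Lemma 5).
3. We switch the signal on one class at a time, and show that the leakage of the remaining classes stays small (Lemma 6).

### 3.1 The hidden-coordinate problem

**Assumption 3 (Hidden coordinate of strength $\varepsilon$).** Agent $v$ holds $Z_v=(W_v,Z_{v,1},\dots,Z_{v,p})$, where $p\ge d/2$.

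(i) Under a null law $\mathbb P_0$ the $Z_v$ are independent. Given $W_v$, the $Z_{v,j}$ are independent over $j$.

(ii) For each $j$ there are positive functions $\Lambda_{v,j}$ of $(W_v,Z_{v,j})$ with $\mathbb E_0[\Lambda_{v,j}\mid W_v]=1$. Write $\Lambda_{A,j}=\prod_{v\in A}\Lambda_{v,j}$. The planted law $\mathbb P^{(j)}$ has density $\Lambda_{\mathcal V,j}$ with respect to $\mathbb P_0$.

(iii) For every $j$ and every nonempty $A\subseteq\mathcal V$ with $\varepsilon\sqrt{|A|}\le1$,

$$\mathbb E_0\exp\Big(\frac{|\log\Lambda_{A,j}|}{\varepsilon\sqrt{|A|}}\Big)\le3.\tag{3}$$

Agent $r$ outputs a list $\hat J\subseteq\{1,\dots,p\}$ that should contain $j$. We will assume that the signal is weak, in the sense that

$$\varepsilon^2\le\frac{2^{-32}}{L^6\,m_{\rm eff}(r,T')}.\tag{4}$$

### 3.2 In-network decomposition

**Lemma 3.** There are lengths $\ell_e\ge0$ with $\sum_eB_e\ell_e\le d/T'$, a partition of $\mathbb B(r,T)$ into *classes* $A_1,\dots,A_Q$ with $Q\le8L^2$, and integers $i_1\ge\dots\ge i_Q$ with $2^{i_q}<8k$, for which the following holds. Let $\operatorname{dist}_q$ be the shortest-path metric of $\mathcal G$ with link lengths

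$$\gamma_q\ell_e+1/T,\qquad\gamma_q\triangleq640L^3k\,2^{-i_q}.$$

(a) $A_q$ is partitioned into *groups* of at most $2^{i_q}$ agents, at pairwise $\operatorname{dist}_q$-distance greater than $10L$.

(b) Each such group is partitioned into *cells* of $\operatorname{dist}_q$-diameter at most $8L$, at pairwise $\operatorname{dist}_q$-distance greater than $4$.

*Proof.* See Appendix B.

Now fix a deterministic $T$-round protocol. For a cell $C\subseteq A_q$, define the growing regions

$$K_t(C)\triangleq\{u\in\mathcal V:\operatorname{dist}_q(C,u)\le2t/T\},\qquad K(C)\triangleq K_T(C).$$

Then $K_0(C)=C$, and the regions $K(C)$ of one class are disjoint. Regions of different classes may overlap.

A message of round $t$ is *cut by $C$* if it goes from $K_{t-1}(C)$ to the complement of $K_t(C)$. Let $O_C$ be the string of all bits cut by $C$. Its length $b_C$ does not depend on the data. The *board* of class $q$ lists the bits cut by its cells, round by round, in a fixed order within each round. Let $\mathcal F_q$ consist of this board and the *outside data* $(Z_v)_{v\notin A_q}$.

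**Lemma 4.**

(a) Summing over the cells of all classes, $\sum_C|C|\,b_C\le kd/100$.

(b) For a cell $C\subseteq A_q$, the final state of each agent in $K(C)$ is a function of $\mathcal F_q$ and $Z_C$. The final state of an agent in no region of class $q$ is a function of $\mathcal F_q$.

(c) Given the outside data and an initial segment of the board, the compatible values of $(Z_C)_{C\subseteq A_q}$ form a product set. If the next bit is cut by $C$, it is a function of $Z_C$. This function, and the factor of $C$ in the product set, can be recovered from the final states of the agents in $K(C)$.

(d) If $C'$ is a cell of a class $q'>q$, then all cells $C\subseteq A_q$ with $K(C)\cap K(C')\ne\emptyset$ lie in one group.

*Proof.* See Appendix C.

### 3.3 Leakage and change of measure

Fix a coordinate $j$. Let $\mathbb P_q$ be the law with density $\Lambda_{A_1\cup\dots\cup A_q,\,j}$ with respect to $\mathbb P_0$, and let $\mathbb E_q$ be its expectation. Under $\mathbb P_q$, only the first $q$ classes see the signal.

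Consider the $l$-th bit of the board of class $q$, given the outside data and the earlier bits. Let $P_l^0$ be its conditional law when $A_q$ has null data, and $P^1_l$ its conditional law when $A_q$ has planted data. Set

$$\iota_l\triangleq\mathrm{KL}(P_l^0\,\|\,P_l^1),\qquad V_{C,j}\triangleq\sum_{l\text{ cut by }C}\iota_l,\qquad V_{q,j}\triangleq\sum_{C\subseteq A_q}V_{C,j}.$$

We call these quantities *leakages*. They are nonnegative functions of the data. The functions are the same under all the laws above, which are mutually absolutely continuous. By Lemma 4(c), $V_{C,j}$ is a function of the final states of the agents in $K(C)$.

**Lemma 5.** Under Assumption 3 and (4),
$$\frac1p\sum_{j=1}^p\sum_{q=1}^Q\mathbb E_0V_{q,j}\le0.03\,\eta^2.$$

*Proof.* See Appendix D.

Lemma 5 concerns the null law only. To switch on class $q$, we need its leakage to be small under $\mathbb P_{q-1}$, where the outside data may already identify $j$. We therefore carry all remaining leakages along with the output:

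$$\Phi_q\triangleq\min\Big\{1,\ \mathbf 1\{j\in\hat J\}+\eta^{-2}\sum_{q'>q}V_{q',j}\Big\},\qquad q=0,\dots,Q.$$

**Lemma 6.** Under Assumption 3 and (4), $\mathbb E_q\Phi_q\le\mathbb E_{q-1}\Phi_{q-1}+4\eta$ for every $j$ and every $q\ge1$.

*Proof.* See Appendix E.

### 3.4 Lower bounds for arbitrary protocols

**Theorem 7.** Under Assumptions 2 and 3 and condition (4), every $T$-round protocol satisfies

$$\frac1p\sum_{j=1}^p\mathbb P^{(j)}(j\in\hat J)\le\frac{\mathbb E_0|\hat J|}{p}+\frac1{10}.$$

**Theorem 8.** Under Assumptions 1 and 2, for every agent $r$ and every $T\ge1$,

$$\mathcal R_r(T)\ge\min\Big\{\frac{R^2}4,\ \frac{2^{-38}\,\sigma^2s}{L^6\,n\,m_{\rm eff}(r,\,2^{20}L^5T)}\Big\}.$$

The bound remains true if $\Sigma=I$ is known.

*Proofs.* See Appendix F.

## 4 Distributed Thresholding Algorithm

The algorithm is a proximal gradient method with decreasing thresholds, as in the homotopy method of Xiao and Zhang (2013). The difference is that each gradient entry is averaged over a different set of agents.

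Fix a horizon $T$, an agent $r_0$ called the *leader*, and an integer $k\le m_{\rm eff}(r_0,T)$. Choose trees $\tau_1,\dots,\tau_d\in\mathcal T(r_0,T,k)$ in advance by sampling from a distribution satisfying (2), as detailed in Appendix G. Set $\theta^0=0$ and

$$\nu=c_1\sigma\sqrt{\frac{\log d}{nk}},\qquad R_t=R\Big(1-\frac1{4\kappa}\Big)^t,\qquad\lambda_t=\frac{R_t}{6\kappa\sqrt s}.$$

For $t=0,1,\dots$, while $\lambda_t\ge2\nu$:

1. Each agent $v\in\mathbb B(r_0,T)$ computes $X_v^\top(y_v-X_v\theta^t)/n$ and rounds each entry to the nearest multiple of $\nu$.
2. The $j$-th entries are summed along $\tau_j$, whose root obtains their average $g_j^t$.
3. That root computes $\theta_j^{t+1}=\operatorname{sign}(\theta^t_j+g^t_j)\,(|\theta^t_j+g^t_j|-\lambda_t)_+$.
4. If $\theta_j^{t+1}\neq0$, the index $j$ and the corresponding sum are sent to the leader, which broadcasts them.

To serve all agents, the procedure is run for each dyadic $k$, with well-separated leaders working in parallel.

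### 4.1 Convergence to the minimax precision

**Theorem 9.** Under Assumptions 1 and 2, for every $T\ge1$ there is a deterministic protocol with at most

$$c_2\bar L^4\big(\kappa T+\kappa^3s/B_{\min}\big)$$

rounds and the following property. Each agent $r$ with $n\,m_{\rm eff}(r,T)\ge c_3\kappa^4s\log d$ obtains, with probability at least $1-1/d$, an estimate satisfying

$$\|\hat\theta_r-\theta^*\|^2\le c_4\,\kappa^2\,\frac{\sigma^2s\log d}{n\,m_{\rm eff}(r,T)}.$$

*Proof.* See Appendix G.

Theorems 8 and 9 immediately give the number of rounds needed to profit from the data of $k$ agents.

**Corollary 10.** Let $k\le m$ satisfy $nk\ge c_3\kappa^4s\log d$, and let $T_r(k)=\min\{T\ge1:m_{\rm eff}(r,T)\ge k\}$. Then

$$\mathcal R_r(T)\ge\frac{2^{-38}}{L^6}\,\frac{\sigma^2s}{nk}\qquad\text{if }T<\frac{T_r(k)}{2^{20}L^5},$$

$$\mathcal R_r(T)\le c_4\kappa^2\log d\;\frac{\sigma^2s}{nk}\qquad\text{if }T\ge c_2\bar L^4\big(\kappa T_r(k)+\kappa^3s/B_{\min}\big).$$

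The next lemma shows that the term $s/B_{\min}$ is necessary on bounded-degree graphs with equal capacities.

**Lemma 11.** If $T\sum_{e\ni r}B_e\le s/100$, then $\mathcal R_r(T)\ge\frac1{10}\min\{R^2,\ \sigma^2s/(100n)\}$.

*Proof.* See Appendix H.

| Network | $m_{\rm eff}(r,T)$ | Rounds until $m_{\rm eff}\asymp m$ |
|---|---|---|
| path | $1+\min\{m,T\}\min\{1,BT/d\}$ | $m+d/B$ |
| square grid | $1+\min\{m,T^2\}\min\{1,BT/d\}$ | $\sqrt m+d/B$ |
| star | $1+m\min\{1,BT/d\}$ | $d/B$ |
| complete | $\min\{m,1+m^2BT/d\}$ | $1+d/(mB)$ |
| wheel of Lemma 2(d) | $\min\{m,T+mBT^2/d\}$ | $\min\{m,\sqrt{d/B}\}$ |

*Table 1: Orders of magnitude given by Lemma 2, for $T\ge2$ and $B\le d$.*

In the comments below, $\kappa$ is fixed, $s\log d/N\to0$, and $m$ exceeds a sufficiently large power of $\bar L$.

**(i) Network dependence.** By Theorem 8, centralized accuracy requires $m_{\rm eff}(r,2^{20}L^5T)=\widetilde\Omega(m)$. The last column of Table 1 is therefore the optimal number of rounds, up to polylogarithmic factors and, in the last two rows, an additive $s/B$. On the path and the grid, distance and bandwidth contribute additively. For $m\ge 1+d/B$, the wheel has diameter two and every cut has capacity at least $d$. Its round complexity is thus explained by neither the diameter bound nor the cut bound.

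**(ii) Communication cost.** The algorithm sends $\widetilde{\mathcal O}(d)$ useful bits over each link, whatever the spectral gap. Conversely, Lemma 2(a) shows that centralized accuracy requires $T\sum_eB_e=\widetilde\Omega(md)$, for every $n$. Braverman et al. (2016) asked whether the cost per machine is of order $n$ or $d$ when $n<d$. In the present model it is $d$, up to logarithms.

**(iii) Speed versus accuracy.** The theorems describe the whole error curve. On a long path with $B\ge s$, collaboration brings essentially no gain before $T\approx\sqrt{d/B}$. Under the sample size condition of Theorem 9, the error then decays like $T^{-2}$ until $T\approx d/B$, and like $T^{-1}$ until $T\approx m$.

## 5 Concluding Remarks

For sparse regression, a network used for $T$ rounds is worth $n\,m_{\rm eff}(r,T)$ pooled samples to agent $r$. Apart from polylogarithmic factors in error and time, and the time to send a sparse vector over a link, no protocol improves on averaging gradient entries over trees.

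We have not optimized the logarithms or the dependence on $\kappa$. The term $s/B_{\min}$ need not be tight on graphs with large degrees or very unequal capacities, so the risk on such graphs is not determined for $T\ll s/B_{\min}$. Finally, the algorithm uses a packing computed in advance from a known, static graph. Matching its performance without that knowledge is open.

## Appendix

An *Euler tour* of a tree with $b$ vertices is a closed walk of $2(b-1)$ steps that crosses each edge twice. Any $h\le 2(b-1)$ consecutive steps of it trace a subtree with at least $1+h/2$ vertices. A subtree of a tree of depth at most $T$, rooted at its highest vertex, has depth at most $T$.

### A Proof of Lemma 2

(a) Each tree in $\mathcal T(r,T,k)$ lies in the ball and has at least $k-1$ edges. Sum (2) over the links of the ball.

(b) Take a breadth-first tree of the ball, with $b$ vertices. If $BT\ge d$, the point mass on this tree satisfies (2). In general, take $h=\lfloor(b-1)\min\{1,BT/d\}\rfloor$ consecutive steps of its cyclic Euler tour, from a uniformly random starting point. Each edge is used with probability at most $h/(b-1)\le BT/d$, and the subtree has at least $1+h/2$ vertices.

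(c) A uniformly random star with $k$ vertices uses each link with probability $(k-1)/\binom m2$. This matches (a).

(d) A tree of depth at most $T$ with $h$ spokes consists of at most $\max\{h,1\}$ rim arcs and possibly the center. Each arc has at most $2T+1$ vertices. Under (2), $\mathbb Eh\le mBT/d$, which gives the upper bound.

For the lower bound, a single arc gives $\min\{T,m-1\}$ agents. Now suppose that $h=\min\{\lfloor(m-1)/T\rfloor,\lfloor(m-1)BT/d\rfloor\}$ is positive. Take $h$ disjoint arcs of $T$ vertices, join one end of each to the center, and rotate uniformly at random. This tree has depth $T$ and more than $hT$ vertices, and its law satisfies (2). ∎

### B Proof of Lemma 3

**Step 1: Dual lengths.** We find $\ell\ge0$ with $\sum_eB_e\ell_e\le d/T'$ and

$$\sum_{e\in\tau}\ell_e>1\qquad\text{for all }\tau\in\mathcal T(r,T',k).\tag{5}$$

If there are no such trees, take $\ell=0$. Otherwise, since $k>m_{\rm eff}(r,T')$,
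$$\min_\mu\max_e\frac{d\,\mu\{\tau:e\in\tau\}}{B_eT'}>1.$$
The minimax theorem gives a probability vector $\pi$ on $\mathcal E$ such that $\ell_e=\pi_ed/(B_eT')$ satisfies (5).

**Step 2: Most agents are isolated at some scale.** Let $I$ be the integer with $4k\le2^I<8k$. Since $2\le k\le m+1$, we have $I\le L$. For $1\le i\le I$, let $\operatorname{dist}^{(i)}$ be the metric with link lengths $640L^3k2^{-i}\ell_e+1/T$.

Fix a nonempty $U\subseteq\mathbb B(r,T)$. Call $v\in U$ *isolated at scale $i$* if at most $2^i$ points of $U$ lie within $\operatorname{dist}^{(i)}$-distance $10L^2$ of $v$. We claim that more than half of $U$ is isolated at some scale.

Suppose not, and let $M_0$ be the set of points of $U$ isolated at no scale, so that $|M_0|\ge|U|/2$. For $1\le i\le I$, let $M_i$ be a maximal subset of $M_0$ with pairwise $\operatorname{dist}^{(i)}$-distances greater than $20L^2$. The balls of radius $10L^2$ around its points are disjoint. Hence $|M_i|\le|U|/2^i$, which also holds for $i=0$.

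By maximality, each point of $M_{i-1}$ is joined to $M_i$ by a path of $\operatorname{dist}^{(i)}$-length at most $20L^2$. Such a path has at most $20L^2T$ links and $\ell$-length at most $2^i/(32Lk)$. The union of these paths over all $i$ has $\ell$-length at most

$$\sum_{i=1}^I\frac{|U|}{2^{i-1}}\cdot\frac{2^i}{32Lk}\le\frac{|U|}{16k}.$$

In this union, take a breadth-first forest rooted at $M_I$. It contains $M_0$, has depth at most $20L^3T$, and has at most $|U|/(4k)$ trees. Trees with fewer than $k$ vertices hold at most $|U|/4$ vertices in total, so the other trees hold at least $|U|/4$.

The Euler tour of a tree with $b\ge k$ vertices contains $\lfloor(b-1)/(k-1)\rfloor\ge b/(2k)$ disjoint stretches of $2(k-1)$ steps. Altogether we obtain at least $|U|/(8k)$ stretches, of total $\ell$-length at most $2\cdot|U|/(16k)$. One of them therefore traces a tree with at least $k$ vertices and $\ell$-length at most $1$. This tree has depth at most $20L^3T$ and lies within $T+20L^3T\le T'$ hops of $r$. This contradicts (5) and proves the claim.

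**Step 3: Carving.** Let $Y$ be a set of at most $m$ points in a metric space, and let $a>0$. Pick a remaining point $y$. Let $h\ge0$ be the least integer such that, among remaining points, the ball of radius $(h+1)a$ around $y$ has at most twice as many points as the ball of radius $ha$. Then $h\le\log_2m$. Output the smaller ball, delete the larger one, and repeat. The output sets cover at least half of $Y$ and are more than $a$ apart. Each lies within distance $aL$ of a point of $Y$.

By Step 2, at least $|U|/(2L)$ points of $U$ are isolated at one common scale $i$. Carve these points in $\operatorname{dist}^{(i)}$ with $a=10L$. Each output set lies within $10L^2$ of an isolated point, so it has at most $2^i$ points. Carve each output set again with $a=4$. The resulting sets are the cells, and the cells coming from one first-stage set form a group.

This yields a class with properties (a) and (b) and at least $|U|/(8L)$ agents. Start from $U=\mathbb B(r,T)$, remove the class, and repeat. After $8L^2$ repetitions, at most $me^{-L}<1$ agents remain. Finally, number the classes in order of nonincreasing scale. ∎

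### C Proof of Lemma 4

**(a)** Suppose that the round-$t$ message from $u$ to $v$ on link $e$ is cut by $C\subseteq A_q$. Then

$$[2(t-1)/T,\ 2t/T]\subseteq[\operatorname{dist}_q(C,u),\ \operatorname{dist}_q(C,v)].$$

The interval on the right has length at most $\gamma_q\ell_e+1/T$. So this can happen only if $\gamma_q\ell_e\ge1/T$, and then for at most $\frac T2(\gamma_q\ell_e+1/T)\le T\gamma_q\ell_e$ rounds. The sender lies in at most one region of class $q$. Counting both directions,

$$\sum_{C\subseteq A_q}|C|\,b_C\le2^{i_q}\cdot2T\gamma_q\sum_eB_e\ell_e\le1280L^3kd\,\frac T{T'}.$$

The sum over at most $8L^2$ classes is at most $10240\cdot2^{-20}kd\le kd/100$.

**(b)** Call a quantity *known at time $t$* if it is a function of the outside data and of the board up to round $t$. We prove two statements by induction on $t$:

- The time-$t$ state of an agent outside $\bigcup_{C\subseteq A_q}K_t(C)$ is known at time $t$.
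- The time-$t$ state of an agent in $K_t(C)$ is a function of $Z_C$ and of quantities known at time $t$.

Both hold for $t=0$. Call a round-$t$ message *internal to $C$* if it goes from $K_{t-1}(C)$ to $K_t(C)$. Every round-$t$ message is of one of three kinds. If its sender is outside all $K_{t-1}(C)$, it is known by induction. If it is cut, it is on the board. Otherwise it is internal to some $C$, and it is a function of $Z_C$ and known quantities. Messages internal to $C$ are received only in $K_t(C)$. Since the regions are increasing in $t$ and disjoint, the induction step follows.

**(c)** Let the *environment* $E_C$ consist of the data of $K(C)\setminus C$ and all non-internal messages received by agents of $K(C)$. By the proof of (b), the part of $E_C$ up to round $t$ is known at time $t$.

Given $E_C$ and a candidate value $z$ for $Z_C$, we can replay the protocol inside the regions $K_t(C)$. Indeed, the earlier state of an agent that joins the region is recorded in $E_C$. The replay produces a string $O_C(z,E_C)$, and $O_C=O_C(Z_C,E_C)$. Its round-$t$ bits use only the part of $E_C$ up to round $t-1$.

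Thus, given the outside data and an initial segment of the board, the next bit is a fixed function of the data of the cell that cuts it. Revealing that bit restricts only this cell. By induction the compatible set is a product, and the factor of $C$ is the set of $z$ for which $O_C(z,E_C)$ begins with the bits of $O_C$ revealed so far. Both $E_C$ and $O_C$ are functions of the final states of the agents in $K(C)$.

**(d)** Since $i_{q'}\le i_q$, we have $\operatorname{dist}_q\le\operatorname{dist}_{q'}$. So $K(C')$ has $\operatorname{dist}_q$-diameter at most $8L+4$. If it meets both $K(C_1)$ and $K(C_2)$, then $\operatorname{dist}_q(C_1,C_2)\le8L+8\le10L$. Hence $C_1$ and $C_2$ lie in the same group. ∎

### D Proof of Lemma 5

Since $k\le2m_{\rm eff}(r,T')$, condition (4) implies

$$\varepsilon\sqrt{8k}\le a_0\triangleq\frac{\eta}{20L}.\tag{6}$$

Fix a cell $C\subseteq A_q$. Put $a=\varepsilon\sqrt{|C|}\le a_0$ and $u=20La\le\eta$. Let $\bar\Lambda_{C,j}=\mathbb E_0[\Lambda_{C,j}\mid\mathcal F_q]$.

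**Step 1: From leakage to likelihood ratios.** By Lemma 4(c), $\bar\Lambda_{C,j}$ is the ratio of the planted and null probabilities of the final factor of $C$. It therefore equals the product of the ratios $P_l^1/P_l^0$, evaluated at the bits cut by $C$. The chain rule gives $\mathbb E_0V_{C,j}=-\mathbb E_0\log\bar\Lambda_{C,j}$. Now use $\mathbb E_0\bar\Lambda_{C,j}=1$ and $x-1-\log x\le(x-1)^2/x$ to get

$$\mathbb E_0V_{C,j}\le2\,\mathbb E_0(\bar\Lambda_{C,j}-1)^2+\mathbb E_0\big[\bar\Lambda_{C,j}^{-1}\mathbf 1\{\bar\Lambda_{C,j}<1/2\}\big].\tag{7}$$

By Jensen's inequality and (3), the last term is at most $2^{1-1/a}\,\mathbb E_0\Lambda_{C,j}^{-1/a}\le6e^{-10L}$.

**Step 2: Truncation.** Let $\Lambda'_j$ be $\Lambda_{C,j}$ clipped to $[1-u,1+u]$. Clipping occurs only if $|\log\Lambda_{C,j}|>u/2$. Also $(\Lambda_{C,j}-\Lambda_j')^2\le e^{2|\log\Lambda_{C,j}|}$. So (3) gives

$$\mathbb E_0(\Lambda_{C,j}-\Lambda_j')^2\le3e^{-(1/a-2)u/2}\le5e^{-10L}.$$

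Write $\Lambda_{C,j}-1=f_j+f'_j$ with $f_j=\Lambda'_j-\mathbb E_0[\Lambda_j'\mid W_C]$. Then $f'_j$ is $\Lambda_{C,j}-\Lambda'_j$ centered given $W_C$. Hence $\mathbb E_0(f_j')^2\le5e^{-10L}$.

**Step 3: Information.** Let $\mathcal H$ consist of $W_C$ and the data of all agents outside $C$. Given $\mathcal H$, the blocks $Z_{C,j}=(Z_{v,j})_{v\in C}$ are independent under $\mathbb P_0$. Therefore

$$\sum_jI(Z_{C,j};O_C\mid\mathcal H)\le H(O_C)\le b_C.$$

Given $\mathcal H$, the variable $f_j$ is a centered function of $Z_{C,j}$ with values in an interval of length $2u$. Pinsker's inequality yields

$$\mathbb E_0\big(\mathbb E_0[f_j\mid\mathcal H,O_C]\big)^2\le2u^2\,I(Z_{C,j};O_C\mid\mathcal H).$$

By Lemma 4(c), $\mathcal F_q$ is a function of $(\mathcal H,O_C)$. By Jensen's inequality, the same bound holds for $\mathbb E_0[f_j\mid\mathcal F_q]$. Substituting in (7),

$$\frac1p\sum_j\mathbb E_0V_{C,j}\le\frac{8u^2b_C}{p}+26e^{-10L}\le\frac{\eta^2|C|\,b_C}{kp}+26e^{-10L},$$

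where the last step uses (6). Sum over the at most $m$ cells, using Lemma 4(a) and $p\ge d/2$. The total is at most $\eta^2/50+26me^{-10L}$. This is at most $0.03\eta^2$, because $m\le e^L$ and $L\ge6$. ∎

### E Proof of Lemma 6

We drop the index $j$. The laws $\mathbb P_{q-1}$ and $\mathbb P_q$ differ only in the data of $A_q$, which are null under the first and planted under the second.

**Step 1: The board barely changes while the leakage is small.** We show that every $\mathcal F_q$-measurable $\psi$ with values in $[0,1]$ satisfies

$$\mathbb E_q[\psi\mathbf 1\{V_q\le\eta^2\}]\ge\mathbb E_{q-1}[\psi\mathbf 1\{V_q\le\eta^2\}]-\eta.\tag{8}$$

Define a law $\mathbb P'$ for $\mathcal F_q$ as follows. Draw the outside data from their common law. Draw bit $l$ from $P^1_l$ if $\iota_1+\dots+\iota_l\le\eta^2$, and from $P^0_l$ otherwise. This is well defined, because $\iota_l$ is determined before bit $l$ is drawn.

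The laws $\mathbb P'$ and $\mathbb P_q$ agree on subsets of $\{V_q\le\eta^2\}$. By the chain rule, $\mathrm{KL}(\mathbb P_{q-1}\|\mathbb P')\le\eta^2$ on $\mathcal F_q$. Pinsker's inequality gives (8).

**Step 2: Each group barely changes, given the board.** By Lemma 4(c), the data $Z_D$ of the groups $D\subseteq A_q$ are independent given $\mathcal F_q$, under both laws. The conditional law of $Z_D$ under $\mathbb P_q$ has density $\Lambda_D/\bar\Lambda_D$ with respect to its conditional law under $\mathbb P_{q-1}$. Here $\bar\Lambda_D=\mathbb E_{q-1}[\Lambda_D\mid\mathcal F_q]$, and consequently $\bar\Lambda_D^{-1}=\mathbb E_q[\Lambda_D^{-1}\mid\mathcal F_q]$.

Let $\mathcal B$ be the event that $\Lambda_D/\bar\Lambda_D>e^{2\eta}$ for some group $D\subseteq A_q$. Put $\alpha=1/a_0-1$. Since $|D|<8k$, (3) and (6) give

$$\mathbb E_q\Lambda_D^{\pm\alpha}=\mathbb E_0\Lambda_D^{1\pm\alpha}\le3.$$

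By Jensen's inequality, also $\mathbb E_q\bar\Lambda_D^{-\alpha}\le3$. Apply Markov's inequality to the events $\Lambda_D>e^\eta$ and $\bar\Lambda_D^{-1}>e^{\eta}$. A union bound gives

$$\mathbb P_q(\mathcal B)\le6me^{-\eta\alpha}=6me^{\eta-20L}\le\eta.\tag{9}$$

**Step 3: Coupling.** For a cell $C'$ of a later class, $V_{C'}$ is a function of the final states in $K(C')$. By Lemma 4(b) and (d), it is a function of $\mathcal F_q$ and the data of at most one group of class $q$. The same is true of the output of $r$. Hence, for fixed $\mathcal F_q$,

$$\Phi_q=\min\Big\{1,\ g_0+\sum_Dg_D(Z_D)\Big\}\qquad\text{with }g_0\ge0,\ g_D\ge0.$$

Given $\mathcal F_q$, draw the $Z_D$ from their conditional laws under $\mathbb P_q$. Independently for each group, couple $Z_D$ maximally with a variable $Z'_D$ that has the conditional law under $\mathbb P_{q-1}$. Given $Z$, we have $Z'_D=Z_D$ with probability at least $\min\{1,\bar\Lambda_D/\Lambda_D\}$. Outside $\mathcal B$, this is at least $e^{-2\eta}$.

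Let $G=g_0+\sum_Dg_D(Z_D)$. Let $G'$ be the same expression with the sum restricted to groups for which $Z'_D=Z_D$. If $G>0$, nonnegativity and concavity give

$$\Phi_q(Z')\ge\min\{1,G'\}\ge\frac{G'}{G}\,\Phi_q(Z).$$

Thus $\mathbb E[\Phi_q(Z')\mid Z]\ge e^{-2\eta}\Phi_q(Z)\ge\Phi_q(Z)-2\eta$ outside $\mathcal B$. This is trivially true when $G=0$. Averaging over $Z$,

$$\mathbb E_q[1-\Phi_q\mid\mathcal F_q]\ge\psi-2\eta-\mathbb P_q(\mathcal B\mid\mathcal F_q),\qquad\psi\triangleq\mathbb E_{q-1}[1-\Phi_q\mid\mathcal F_q].\tag{10}$$

**Step 4: Conclusion.** The leakage $V_q$ is $\mathcal F_q$-measurable. By (10), (9) and then (8),

$$\begin{aligned}\mathbb E_q[1-\Phi_q]&\ge\mathbb E_q[(1-\Phi_q)\mathbf 1\{V_q\le\eta^2\}]\\&\ge\mathbb E_q[\psi\mathbf 1\{V_q\le\eta^2\}]-3\eta\\&\ge\mathbb E_{q-1}[(1-\Phi_q)\mathbf 1\{V_q\le\eta^2\}]-4\eta.\end{aligned}$$

Always $\Phi_{q-1}\ge\Phi_q$, and $\Phi_{q-1}=1$ when $V_q>\eta^2$. So the last expectation is at least $\mathbb E_{q-1}[1-\Phi_{q-1}]$. ∎

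### F Proofs of Theorems 7 and 8

#### F.1 Proof of Theorem 7

By conditioning on the shared randomness, we may assume that the protocol is deterministic. The output of $r$ depends only on the data in $\mathbb B(r,T)$, which have the same law under $\mathbb P^{(j)}$ and $\mathbb P_Q$. Iterating Lemma 6,

$$\mathbb P^{(j)}(j\in\hat J)=\mathbb E_Q\Phi_Q\le\mathbb P_0(j\in\hat J)+\eta^{-2}\sum_q\mathbb E_0V_{q,j}+4\eta Q.$$

Average over $j$, and use Lemma 5 together with $4\eta Q\le0.05$. ∎

#### F.2 Proof of Theorem 8

Take $\Sigma=I$ and $\theta^*=\delta\mathbf 1_S$, where $|S|=s$ and

$$\delta^2=\min\Big\{\frac{R^2}s,\ \frac{2^{-36}\sigma^2}{L^6\,n\,m_{\rm eff}(r,T')}\Big\}.$$

Then $\varepsilon\triangleq4\delta\sqrt n/\sigma$ satisfies (4).

**Step 1: Verifying Assumption 3.** Fix a set $S'$ of size $s-1$. Let $j$ range over the other $p=d-s+1$ indices, and let $\mathbb P^{(j)}$ be the law of the data for $S=S'\cup\{j\}$. Put

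$$\xi_v=\frac{y_v-\delta X_v\mathbf 1_{S'}}{\sqrt{\sigma^2+\delta^2}}.$$

Let $W_v$ consist of $\xi_v$ and the columns of $X_v$ indexed by $S'$. Let $Z_{v,j}$ be column $j$ of $X_v$. This is an invertible transformation of the data of agent $v$.

Under $\mathbb P_0$, let all these entries be independent standard Gaussians. The law $\mathbb P^{(j)}$ differs only in that corresponding entries of $\xi_v$ and $Z_{v,j}$ have correlation $\varrho=\delta/\sqrt{\sigma^2+\delta^2}\le\delta/\sigma$. In particular the law of $W_v$ is unchanged, so (i) and (ii) hold.

For one such pair of entries, a Gaussian integral shows that the $\lambda$-th null moment of the likelihood ratio is

$$(1-\varrho^2)^{(1-\lambda)/2}\big(1-(\lambda-1)^2\varrho^2\big)^{-1/2},\qquad|\lambda-1|\varrho<1.$$

Since $-\log(1-x)\le4x/3$ on $[0,1/4]$, this is at most $e^{4\lambda^2\varrho^2}$ whenever $1\le|\lambda|\le1/(4\varrho)$. A set $A$ of agents holds $n|A|$ independent pairs. If $\varepsilon\sqrt{|A|}\le1$, the values $\lambda=\pm1/(\varepsilon\sqrt{|A|})$ are in the permitted range, and they give $\mathbb E_0\Lambda_{A,j}^\lambda\le e^{1/4}$. As $2e^{1/4}<3$, (iii) holds.

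**Step 2: From estimation to detection.** Suppose that $\|\hat\theta_r-\theta^*\|^2\le s\delta^2/4$ with probability at least $2/3$, for every $S$. Let $\hat J$ index the $s$ largest entries of $\hat\theta_r$. Pair the indices of $S\setminus\hat J$ with those of $\hat J\setminus S$. Each pair contributes at least $\delta^2/2$ to the squared error. So on the event above, $|\hat J\cap S|\ge s/2$.

Choose $S'$ uniformly at random, then $j$ uniformly outside $S'$, and put $S=S'\cup\{j\}$. Given $S$, the index $j$ is uniform in $S$ and independent of the data. Hence $\mathbb P(j\in\hat J)\ge1/3$.

On the other hand, apply Theorem 7 to the list $\hat J\setminus S'$, for each fixed $S'$. It gives $\mathbb P(j\in\hat J)\le s/p+1/10\le3/10$, a contradiction. Therefore $\mathcal R_r(T)\ge s\delta^2/4$. ∎

### G Proof of Theorem 9

We may assume $T\le md$, since $m_{\rm eff}(r,md)=m$. In Steps 1–4, fix a leader $r_0$ and an integer $k\le m_{\rm eff}(r_0,T)$ with $nk\ge\frac12c_3\kappa^4s\log d$. Put $\bar s=145\kappa^2s$.

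**Step 1: Trees and schedule.** We use the random delays of Leighton et al. (1994). Independently for each $j$, draw $\tau_j$ from a distribution satisfying (2), and draw a delay $t_j$ uniformly from $\{1,\dots,T\}$. A vertex at depth $h\ge1$ in $\tau_j$ sends its partial sum to its parent in *slot* $t_j+T-h$. Its children have sent theirs in the preceding slot.

For each link $e$ and each of the fewer than $2T$ slots, the number of sums sent is a sum of independent indicators with mean at most $B_e$. Such a sum is at least $x$ with probability at most $2^{-x}$, for $x\ge6B_e$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). By a union bound, some choice of trees and delays puts at most $cB_e\bar L$ sums on each link in each slot. Fix this choice. It does not depend on the data.

**Step 2: Concentration.** Index the samples by $l$, with rows $x_l$ and noise values $w_l$. Let $a_{lj}=1/(n|\tau_j|)$ if sample $l$ belongs to an agent of $\tau_j$, and $a_{lj}=0$ otherwise. Here $|\tau_j|$ counts vertices. Let $\hat\Sigma$ be the matrix whose $j$-th row is $\sum_la_{lj}x_{lj}x_l^\top$. It need not be symmetric, but its mean is $\Sigma$.

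We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). For independent centered variables $Y_l$ with sub-exponential norms at most $\beta_l$, it states that

$$\mathbb P\Big(\Big|\sum_lY_l\Big|\ge x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_l\beta_l^2},\frac x{\max_l\beta_l}\Big\}\Big).$$

For unit vectors $u,u'$, let $u^{(l)}$ have entries $a_{lj}u_j$. Then $u^\top\hat\Sigma u'=\sum_l\langle u^{(l)},x_l\rangle\langle x_l,u'\rangle$. The $l$-th term is a product of two Gaussians, so after centering it has sub-exponential norm at most $c\|u^{(l)}\|$. Moreover,

$$\sum_l\|u^{(l)}\|^2=\sum_j\frac{u_j^2}{n|\tau_j|}\le\frac1{nk},\qquad\max_l\|u^{(l)}\|\le\frac1{nk}.$$

Hence $|u^\top(\hat\Sigma-\Sigma)u'|\le1/(4\kappa)$, except with probability $2e^{-cnk/\kappa^2}$.

Take $1/4$-nets of the unit vectors on each support of size $\min\{d,\lfloor\bar s\rfloor\}$. There are at most $(9d)^{2\bar s}$ pairs of net points, and an operator norm is at most twice the maximum over such nets. If $c_3$ is large enough, then with probability at least $1-1/(3d)$,

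$$\|(\hat\Sigma-\Sigma)_{J,J'}\|\le\frac1{2\kappa}\qquad\text{whenever }|J|,|J'|\le\bar s.\tag{11}$$

If $c_1$ is large enough, Bernstein's inequality also gives, with probability at least $1-1/(3d)$,

$$\max_j\Big|\sum_la_{lj}x_{lj}w_l\Big|\le\nu/2.\tag{12}$$

With the same probability, all $|x_{lj}|$ and $|w_l|/\sigma$ are at most $c\sqrt{\bar L}$. We work on the intersection of these three events.

**Step 3: Contraction.** Let $S$ be the support of $\theta^*$, and let $\Delta^t=\theta^t-\theta^*$. We show by induction that

$$\|\Delta^t\|\le R_t\qquad\text{and}\qquad|S\cup\operatorname{supp}\theta^t|\le\bar s.$$

Both hold for $t=0$. Accounting for rounding and using (12),

$$\theta^t+g^t=\theta^*+h+z,\qquad h=(I-\hat\Sigma)\Delta^t,\qquad\|z\|_\infty\le\nu\le\lambda_t/2.$$

By (11) and $\|I-\Sigma\|\le1-1/\kappa$,

$$\|h_J\|\le\Big(1-\frac1{2\kappa}\Big)R_t\qquad\text{whenever }|J|\le\bar s.\tag{13}$$

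An index $j\notin S$ survives thresholding only if $|h_j|>\lambda_t/2$. If there were more than $144\kappa^2s$ such indices, then $\lfloor144\kappa^2s\rfloor+1\le\bar s$ of them would form a set $J$ with $\|h_J\|>R_t$. This contradicts (13). So $J=S\cup\operatorname{supp}\theta^{t+1}$ has at most $\bar s$ elements.

Next, $|\Delta_j^{t+1}|\le|h_j|$ for $j\notin S$, and $|\Delta_j^{t+1}|\le|h_j|+3\lambda_t/2$ for $j\in S$. Thus

$$\|\Delta^{t+1}\|\le\|h_J\|+\tfrac32\lambda_t\sqrt s\le\Big(1-\frac1{2\kappa}+\frac1{4\kappa}\Big)R_t=R_{t+1}.$$

The loop stops after $\mathcal O(\kappa\bar L)$ iterations. At that point $\|\Delta^t\|^2\le R_t^2<144\kappa^2s\nu^2$.

**Step 4: Rounds.** Since $\|\Delta^t\|\le R$, each local gradient entry is at most $c\bar L(\sigma+\sqrt d\,R)$ in absolute value. So each partial sum is $\nu$ times an integer of $\mathcal O(\bar L)$ bits. We use this fixed word length and at most $\bar s$ forwarded entries per iteration. Any overflow, which can occur only off the good event, is truncated. A slot of Step 1 then takes $\mathcal O(\bar L^2)$ rounds, and all $d$ sums are computed in $\mathcal O(T\bar L^2)$ rounds.

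The surviving entries travel up and then down a breadth-first tree rooted at the leader, of depth at most $2T$ (see Step 5). In a period of $\mathcal O(\bar L)$ rounds, a link carries $B_{\min}$ entries. On the way up, give priority to smaller indices. By induction on $i$ and on decreasing $h\ge1$, the $iB_{\min}$ entries of smallest index are at depth less than $h$ after $2T-h+i$ periods. The way down is an ordinary pipeline. Both directions together take $\mathcal O(\bar L(T+\bar s/B_{\min}))$ rounds.

**Step 5: All agents.** Consider in turn each power of two $k\le m$ with $nk\ge\frac12c_3\kappa^4s\log d$. Among the agents with $m_{\rm eff}(\cdot,T)\ge k$, choose as leaders a maximal set with pairwise hop distances greater than $2T$. Grow a breadth-first forest of depth $2T$ from the leaders.

By maximality, this forest contains every agent with $m_{\rm eff}(\cdot,T)\ge k$. By separation, each ball $\mathbb B(r_0,T)$ lies in the tree of its leader $r_0$. The leaders therefore use disjoint links and can run the algorithm in parallel.

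Agent $r$ outputs the estimate it receives for the largest power of two $k\le m_{\rm eff}(r,T)$, or zero if there was no such run. This $k$ is at least $m_{\rm eff}(r,T)/2$, so Step 3 gives the error bound. There are $\mathcal O(\bar L)$ values of $k$, each with $\mathcal O(\kappa\bar L)$ iterations. Step 4 then gives the stated number of rounds. ∎

### H Proof of Lemma 11

Let $\delta^2=\min\{R^2/s,\sigma^2/(100n)\}$ and $\Sigma=I$. Let the first $s$ entries of $\theta^*$ be independent and uniform on $\{\pm\delta\}$, and let the others vanish. Given the shared randomness, the mutual information between $\theta^*$ and the final state of $r$ is at most

$$\frac n2\log\Big(1+\frac{s\delta^2}{\sigma^2}\Big)+\frac s{100}\le0.015\,s.$$

Suppose the squared error is at most $s\delta^2/10$ with probability at least $2/3$. Then the expected fraction of wrong signs is at most $\frac23\cdot\frac1{10}+\frac13=0.4$. Fano's inequality for each of the independent signs shows that the mutual information is at least $s(\log2-H_{\rm b}(0.4))\ge0.02\,s$, where $H_{\rm b}$ is the binary entropy. This is a contradiction. ∎

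## References

J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

O. Ayaso, D. Shah, and M. Dahleh. Information theoretic bounds for distributed computation over networks of point-to-point channels. *IEEE Trans. Inf. Theory*, 2010.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra. Tight network topology dependent bounds on rounds of communication. *SODA*, 2017.

A. Das Sarma et al. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 2012.

B. Haeupler, D. Wajc, and G. Zuzic. Network coding gaps for completion times of multiple unicasts. *FOCS*, 2020.

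Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.

Y. Ji, G. Scutari, Y. Sun, and H. Honnappa. Distributed sparse regression via penalization. arXiv:2111.06530, 2021.

Y. Ji, G. Scutari, Y. Sun, and H. Honnappa. Distributed (ATC) gradient descent for high dimension sparse regression. *IEEE Trans. Inf. Theory*, 2023.

M. Jordan, J. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

J. Lee, Q. Liu, Y. Sun, and J. Taylor. Communication-efficient sparse regression. *JMLR*, 2017.

T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

M. Marathe, R. Ravi, R. Sundaram, S. Ravi, D. Rosenkrantz, and H. Hunt. Bicriteria network design problems. *J. Algorithms*, 1998.

M. Maros and G. Scutari. Acceleration in distributed sparse regression. *NeurIPS*, 2022.

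M. Maros, G. Scutari, Y. Sun, and G. Cheng. Decentralized sparse linear regression via gradient-tracking. arXiv:2201.08507, 2022.

M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

D. Peleg and V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Comput.*, 2000.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

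J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. *ICML*, 2017.

L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.

A. Xu and M. Raginsky. Information-theoretic lower bounds for distributed function computation. *IEEE Trans. Inf. Theory*, 2017.

Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.
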